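# Saturated Linear Intercept-Angle Guidance and the Acceleration Cost of a Finite Loop Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A guidance law that anticipates saturation can meet intercept-angle demands that the clipped linear-quadratic law misses, but it must compute switching times in flight. This paper determines how much of that advantage is recovered by changing the two gains of the clipped law. The setting is the linearized planar engagement with a known target maneuver and exact terminal demands. The missile dynamics are linear and of arbitrary order, and the two influence functions are assumed independent, with no common zero at positive time-to-go. An explicit saturated linear law with large loop gain $\omega$ is shown to need only $1+O(\omega^{-2})$ times the least possible acceleration limit. No memoryless Lipschitz feedback with the same loop gain improves this order. Under a monotonicity condition, the leading constant is found in closed form, and it is optimal among nonlinear laws whose gains satisfy comparable bounds. For zero-order dynamics with a constant projection coefficient, the capture region and limiting intercept angles are found exactly. In that model the clipped classical law needs $5/3$ of the minimum acceleration in the worst case. Replacing its gains $(6,2)$ by $(12,5)$ lowers this factor to $13/12$, with a control effort at most one third above the minimum.

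## I. Introduction

Interceptors that must arrive from a prescribed direction often need their largest acceleration at the end of the flight, when no time is left to recover from saturation. The acceleration limit therefore determines which intercept angles can be commanded, and the guidance law determines how many of them are actually achieved.

Linear-quadratic intercept-angle laws were derived by Ryoo, Cho, and Tahk [1] and, for maneuvering targets, by Shaferman and Shima [2]. Their commands are linear in the zero-effort miss and the zero-effort angle error, and are clipped in implementation. Lee et al. [3] introduced time-to-go polynomial guidance, a wider family of linear laws for lag-free missiles, and selected its gains to respect the command limit. Taub and Shima [4] represented the limit through a time-varying weight in the cost.

Hard limits were studied by Rusnak and Meir [5], who found that clipping is optimal in the miss-only problem for minimum-phase missiles. Azaryahu and Shaferman [6] showed that this fails once the angle is prescribed. They derived the bounded optimal law, which solves for its saturated arcs at every guidance step. They also found the reachable angles for zero-order dynamics, and their simulations showed the clipped laws succeeding on a much narrower interval.

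The closest results in control theory concern time-invariant plants. Hu, Lin, and Qiu [7] proved that saturated linear feedback can make the domain of attraction of a planar antistable plant arbitrarily close to its null controllable region. Hu and Lin [8] showed that this fails with three real unstable poles. In logarithmic time, the zero-order guidance model with a constant projection coefficient is a planar antistable plant. For that model, the possibility of approaching the reachable set with high gain therefore follows from [7]. Autopilot dynamics or varying projection coefficients generally make the planar system time-varying, so that [7] does not apply.

These works leave open how much acceleration is saved by anticipating saturation, compared with the best clipped linear law of a given gain. This paper answers that question for the linear model of [6], with exact terminal demands and under the nondegeneracy assumption of Sec. II.A.

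1. An explicit saturated linear law has an acceleration excess of $O(\omega^{-2})$, where $\omega$ is its loop gain. The extreme commands may switch any number of times. By comparison, the design of [7] has an excess of at least order $\omega^{-1}$ in the zero-order model.
2. Every memoryless Lipschitz law with loop gain $\omega$ has an excess of at least order $\omega^{-2}$. For the monotone models of Sec. II.B, and under the gain bounds of Sec. V.B, the linear law also has the best leading constant.
3. For zero-order dynamics with a constant projection coefficient, the law is a clipped member of the family in [3]. Its capture region is found exactly, as is its worst-case effort for gains at or above the classical ones.

Sections II and III set out the model and the problem. Section IV derives the guidance law, and Sec. V proves the lower bounds. Section VI treats zero-order dynamics, and Sec. VII applies the results to the engagement of [6]. Section VIII concludes, and the Appendix completes the proof for nonmonotone models.

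## II. Model Derivation

### A. Reduced-Order Dynamics

Let $\tau\in[0,T]$ be the time-to-go. A prime denotes $d/d\tau$, and a dot denotes the time derivative $-d/d\tau$. Let $Z_1$ and $Z_2$ be the zero-effort miss and zero-effort angle for the known target maneuver, and let $\chi_c$ be the commanded angle. The command $u$ is measured in units of its limit $u_{\max}$. The order reduction of [6] gives

$$
\mathbf R'=\mathbf B(\tau)\,u,\qquad |u|\le1,\qquad \mathbf R\triangleq\frac1{u_{\max}}\begin{bmatrix}-Z_1\\ \chi_c-Z_2\end{bmatrix}\tag{1}
$$

Both terminal demands are met when $\mathbf R(0)=\mathbf 0$. For missile speed $V_M$, autopilot transfer function $G_M$, and line-of-sight projection coefficient $K_M(\tau)=\sum_i k_i\tau^i$, the influence functions are

$$
B_1=-\sum_i k_i\,(i+1)!\,\mathcal L^{-1}\!\left[\frac{G_M(s)}{s^{i+2}}\right],\qquad B_2=\frac1{V_M}\mathcal L^{-1}\!\left[\frac{G_M(s)}s\right]\tag{2}
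$$

Both are analytic on the real line. *Throughout the paper, $B_1$ and $B_2$ are assumed linearly independent, with no common zero in $(0,T]$.* Sections IV and V use no other property of Eq. (2).

### B. Direction of the Influence Vector

Write $[\mathbf p,\mathbf q]\triangleq p_1q_2-p_2q_1$, and define

$$
\mathbf Q(\tau)\triangleq\int_0^\tau\mathbf B\,d\xi,\qquad W\triangleq[\mathbf B,\mathbf B'],\qquad \mathbf B=|\mathbf B|\,(\cos\theta,\ \sin\theta)^T\tag{3}
$$

Dividing $\mathbf B$ by its leading power of $\tau$ shows that $\theta$ is analytic on $[0,T]$. It is nonconstant by independence, and $\theta'=W/|\mathbf B|^2$. Hence $W$ has finitely many zeros. Its sign changes $\tau_j\in(0,T)$ are called *turning points*.

The model is called *monotone* if

$$
W\ne0\ \text{ on }(0,T],\qquad |\theta(T)-\theta(0)|<\pi\tag{4}
$$

For zero-order dynamics this means $B_1'\neq0$ on $(0,T]$, which is essentially the condition used for the reachability analysis in [6]. Every model is monotone on a sufficiently short horizon.

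## III. Guidance Problem Formulation

### A. Reachable Corrections

The corrections that admissible commands can produce form the set

$$
\mathcal R(\tau)=\left\{\int_0^\tau\mathbf Bu\,d\xi:\ |u|\le1\right\}
$$

This set is compact, convex, and symmetric, with nonempty interior. Its support function and its norm are

$$
h(\tau,\boldsymbol\ell)=\int_0^\tau|\boldsymbol\ell^T\mathbf B|\,d\xi,\qquad N(\tau,\mathbf R)=\max_{\boldsymbol\ell\ne\mathbf 0}\frac{\boldsymbol\ell^T\mathbf R}{h(\tau,\boldsymbol\ell)}\tag{5}
$$

Thus $Nu_{\max}$ is the smallest acceleration limit with which the demands can be met.

### B. Acceleration Factor and Loop Gain

A *feedback law* is a function $u=U(\tau,\mathbf R)\in[-1,1]$ that is measurable in $\tau$ and Lipschitz in $\mathbf R$, uniformly on compact subintervals of $(0,T]$. A state is *captured* if its trajectory ends at $\mathbf R(0)=\mathbf 0$. This is equivalent to $N\le1$ along the whole trajectory, so the capture region is closed.

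Let $\rho(\tau)\geq1$ be the smallest number such that every state with $N(\tau,\mathbf R)\le1/\rho(\tau)$ is captured from time-to-go $\tau$, with $\rho(\tau)=\infty$ if there is none. The *acceleration factor* of the law is

$$
\rho\triangleq\sup_{0<\tau\le T}\rho(\tau)\tag{6}
$$

The bounded optimal command with exact terminal demands succeeds on all of $\mathcal R(\tau)$. Therefore $\rho-1$ is the worst-case acceleration excess of a law relative to that command.

A law has *loop gain at most $\omega$* if

$$
\tau\,\mathbf B^T\nabla_{\mathbf R}U\le\omega\quad\text{almost everywhere}\tag{7}
$$

The quantity $\omega/\tau$ bounds the rate at which the command responds to its own effect on the state. Below, $c$ and $C$ denote positive constants that depend on neither $\omega$, the law, nor the trajectory.

## IV. Saturated Linear Guidance Law

### A. Guidance Command

Let $S(\tau)$ be the sign of $W$ immediately below $\tau$, and define

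$$
\mathbf P(\tau)\triangleq S(\tau)\int_0^\tau\mathbf B(\xi)\,\operatorname{sgn}[\mathbf B(\xi),\mathbf B(\tau)]\,d\xi\tag{8}
$$

The supporting lines of $\mathcal R(\tau)$ parallel to $\mathbf B(\tau)$ touch it at $\pm\mathbf P$. Since

$$
S\,[\mathbf P,\mathbf B]=\int_0^\tau\bigl|[\mathbf B(\xi),\mathbf B(\tau)]\bigr|\,d\xi>0
$$

every state has a unique decomposition

$$
\mathbf R=a\,\mathbf P+\tau z\,\mathbf B,\qquad a=\frac{[\mathbf R,\mathbf B]}{[\mathbf P,\mathbf B]},\qquad z=\frac{[\mathbf P,\mathbf R]}{\tau[\mathbf P,\mathbf B]}\tag{9}
$$

The vector $\mathbf P$ reverses at each turning point, and the law shifts this reversal slightly. Choose $d>0$ so that $\theta$ varies by less than $\pi$ on every interval of length $d$, and so that the intervals $[\tau_j-2d,\tau_j+d]$ are disjoint subsets of $(0,T)$. Then fix $\delta\in(0,d]$ with

$$
|\theta(\tau_j+\delta)-\theta(\tau_j)|\le|\theta(\tau_j-d)-\theta(\tau_j)|\quad\text{for all }j\tag{10}
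$$

Set $e(\tau)=-1$ on the intervals $(\tau_j,\tau_j+\delta]$ and $e(\tau)=1$ elsewhere. With $\operatorname{sat}$ denoting clipping to $[-1,1]$, the proposed law is

$$
u=\operatorname{sat}(e\,a+\omega z)\tag{11}
$$

Its argument is linear in $Z_1$ and $Z_2-\chi_c$, with gains that depend only on $\tau$. Its loop gain is $\omega$.

*For every model of Sec. II.A and all sufficiently large $\omega$, the law (11) satisfies*

$$
\rho\le1+\frac C{\omega^2}\tag{12}
$$

*If the model is monotone, then*

$$
\rho\le1+\frac\kappa{\omega^2}+O(\omega^{-3}),\qquad \kappa\triangleq\sup_{0<\tau\le T}\frac{\tau^2[\mathbf B,\mathbf B']}{[\mathbf Q,\mathbf B]}<\infty\tag{13}
$$

The next two subsections prove Eq. (13). The Appendix then derives Eq. (12).

### B. Evolution of the Required Acceleration

Taking $\boldsymbol\ell\perp\mathbf B$ in Eq. (5), and using $\mathbf P\in\mathcal R(\tau)$, gives

$$
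|a|\le N(\tau,\mathbf R)\le|a|+\tau|z|\,N(\tau,\mathbf B)\tag{14}
$$

Let $\boldsymbol\nu$ be a maximizer in Eq. (5) with $h(\tau,\boldsymbol\nu)=1$. When $z=0$ it can be, and is, chosen perpendicular to $\mathbf B$. In all cases

$$
\tau z\,\boldsymbol\nu^T\mathbf B=N-a\,\boldsymbol\nu^T\mathbf P\ge N-|a|\ge0
$$

Along a trajectory, $N$ is locally Lipschitz. The function $\xi\mapsto\boldsymbol\nu^T\mathbf R(\xi)/h(\xi,\boldsymbol\nu)$ touches it from below at $\xi=\tau$, so the two derivatives agree wherever both exist. Hence, almost everywhere,

$$
\dot N=|\boldsymbol\nu^T\mathbf B|\,(N-u\operatorname{sgn}z)\tag{15}
$$

In particular, starting from $N\le1$, full acceleration with the sign of $z$ never increases $N$.

### C. Monotone Models

#### 1. Dynamics in logarithmic time

Under Eq. (4), $\mathbf P=\mathbf Q$ and $e=1$. Differentiating Eq. (9) with respect to $s=-\ln\tau$ gives

$$
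a_s=-Az,\qquad z_s=a-u+Dz,\qquad A\triangleq\frac{\tau^2W}{[\mathbf Q,\mathbf B]},\qquad D\triangleq1+\frac{\tau[\mathbf Q,\mathbf B']}{[\mathbf Q,\mathbf B]}\tag{16}
$$

The coefficients $A$ and $D$ are unchanged by a constant change of basis. In a suitable basis, the components of $\mathbf B$ have leading terms $\tau^i$ and $\tau^j$ with $i<j$. It follows that $A$ and $D$ extend analytically to $\tau=0$, with $A(0)=(i+1)(j+1)$. Thus $A$ is positive on $[0,T]$, and its maximum is $\kappa$.

#### 2. An invariant triangle

Let $K=\max_{[0,T]}(D-\tau A'/A)$. Take $\omega>\max(K,\max D)$, and put $\gamma(\tau)=A/(\omega-K)$. Every state in the triangle

$$
z\ge0,\qquad a+\omega z\le1,\qquad a-\gamma z\ge-1\tag{17}
$$

is captured without saturation.

To see this, apply $u=a+\omega z$. Then $z_s=-(\omega-D)z$, so $z$ stays nonnegative and both $a$ and $z$ are nonincreasing. Moreover,

$$
(a-\gamma z)_s=z\left[-A+\gamma\left(\omega-D+\tau A'/A\right)\right]\ge0\tag{18}
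$$

The three inequalities therefore persist, and they imply $|u|\le1$. Since $a$ and $z$ remain bounded, Eq. (9) gives $\mathbf R\to\mathbf 0$.

Now define

$$
\Lambda(\tau)\triangleq\max_{\mathbf R\in\mathcal R(\tau)}|a-\gamma z|,\qquad \Lambda\triangleq\sup_\tau\Lambda(\tau)\ge1
$$

Consider a start with $N\le1/\Lambda$ and, by symmetry, $z\ge0$. While $a+\omega z>1$ and $z>0$, the command is $u=1$, and $N$ does not increase by Eq. (15). The variable $z$ cannot vanish during this phase, because $a\le N\le1$.

If the phase lasts until intercept, the state is captured. Otherwise, at the first instant with $a+\omega z\le1$, one has $z\ge0$ and $|a-\gamma z|\le\Lambda N\le1$. The state then lies in the triangle (17). Consequently,

$$
\rho\le\Lambda\tag{19}
$$

#### 3. Evaluation of the bound

Fix $\tau$, write $a-\gamma z=\boldsymbol\ell^T\mathbf R$, and let $F(\xi)=\boldsymbol\ell^T\mathbf Q(\xi)$. Then $F(0)=0$, $F(\tau)=1$, and $\tau F'(\tau)=-\gamma$. By Eq. (4), $F'=\boldsymbol\ell^T\mathbf B$ has at most one zero in $(0,\tau]$. Thus $F$ rises and then falls, and

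$$
\Lambda(\tau)=\int_0^\tau|F'|\,d\xi=2\max F-1\tag{20}
$$

In the variable $s=\ln(\tau/\xi)$, with $A$ and $D$ evaluated at $\xi$,

$$
F_{ss}+DF_s+AF=0,\qquad F|_{s=0}=1,\qquad F_s|_{s=0}=\gamma\tag{21}
$$

The coefficients and their $s$-derivatives are bounded, and $A$ is bounded away from zero. Taylor's formula gives $F_s=\gamma-A(\tau)s+O(\gamma s+s^2)$, uniformly in $\tau$. The maximum of $F$ is therefore at $s=\gamma/A+O(\gamma^2)$, and its value is $1+\gamma^2/(2A)+O(\gamma^3)$. Hence

$$
\Lambda(\tau)=1+\frac{A(\tau)}{\omega^2}+O(\omega^{-3})
$$

uniformly in $\tau$. Together with Eq. (19), this proves Eq. (13).

For example, consider a first-order lag with constant $K_M$, and measure $\tau$ in units of the time constant. Up to constant factors, the influence functions are $e^{-\tau}+\tau-1$ and $1-e^{-\tau}$. Both are positive, and $W$ is proportional to $1-(1+\tau)e^{-\tau}>0$, so the model is monotone. Substitution gives

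$$
A=\frac{\sum_{k\ge3}k\,\tau^k/k!}{\sum_{k\ge3}(k/2-1)\,\tau^k/k!}
$$

The ratio of corresponding coefficients is at most $6$, with equality at $k=3$. Therefore $\kappa=6$ for every time constant and horizon.

## V. Limits on Nonlinear Feedback Laws

### A. Order of the Acceleration Excess

*For every model of Sec. II.A and all but finitely many $\tau_1\in(0,T]$, there is a constant $c>0$ such that every feedback law with loop gain at most $\omega$, where $\omega\ge1$, satisfies*

$$
\rho(\tau_1)\ge1+\frac c{\omega^2}\tag{22}
$$

The proof compares areas near a point where the extreme command must switch. There, the reachable set shrinks faster than a law of limited gain can compress it.

Take any $\tau_1$ for which $\theta(\tau_1)$ is not congruent modulo $\pi$ to a critical value of $\theta$. This excludes finitely many points. For small $\lambda>0$, let

$$
\tau_2=\tau_1-\lambda\ge\tau_1/2,\qquad \mathbf b=\int_{\tau_2}^{\tau_1}\mathbf B\,d\xi
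$$

and let $\boldsymbol\ell$ be a unit vector perpendicular to $\mathbf b$. Then $|\mathbf b|\ge c\lambda$. Since $\boldsymbol\ell^T\mathbf B$ vanishes somewhere in $[\tau_2,\tau_1]$,

$$
\int_{\tau_2}^{\tau_1}|\boldsymbol\ell^T\mathbf B|\,d\xi\le C\lambda^2\tag{23}
$$

Define the cap of depth $\eta$ by

$$
\mathcal K_\eta=\{\mathbf R\in\mathcal R(\tau_2):\ \boldsymbol\ell^T\mathbf R\ge h(\tau_2,\boldsymbol\ell)-\eta\}
$$

Its area satisfies

$$
|\mathcal K_{k\eta}|\le k^2|\mathcal K_\eta|\quad(k\ge1),\qquad |\mathcal K_\eta|\le C\eta^{3/2}\tag{24}
$$

The first inequality follows from convexity, by contracting $\mathcal K_{k\eta}$ toward the support point.

For the second, note that $|\theta'|$ is bounded below wherever $\theta$ is close to $\theta(\tau_1)$ modulo $\pi$. For small $\lambda$ and every $\epsilon>0$, the set where $|\boldsymbol\ell^T\mathbf B|<\epsilon|\mathbf B|$ therefore has measure at most $C\epsilon$. Let $v=\operatorname{sgn}(\boldsymbol\ell^T\mathbf B)$. A command $u$ that produces a point of $\mathcal K_\eta$ has $\int_0^{\tau_2}|\boldsymbol\ell^T\mathbf B|\,|v-u|\,d\xi\le\eta$, so

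$$
\int_0^{\tau_2}|\mathbf B|\,|v-u|\,d\xi\le\frac\eta\epsilon+C\epsilon
$$

The choice $\epsilon=\sqrt\eta$ shows that the cap has diameter $O(\sqrt\eta)$, which proves the second inequality.

Write $\rho_1=\rho(\tau_1)$, and suppose that $\rho_1\le1+\lambda^2$. The set

$$
\rho_1^{-1}\bigl(\mathcal K_\eta+[-1,1]\,\mathbf b\bigr)
$$

lies in $\rho_1^{-1}\mathcal R(\tau_1)$, so all its states are captured. For small $\eta$, its area is $\rho_1^{-2}(|\mathcal K_\eta|+2|\mathbf b|\eta)$. Its image at $\tau_2$ lies in $\mathcal R(\tau_2)$ and, by Eq. (23), in $\mathcal K_{\eta+C\lambda^2}$.

By Eq. (7), the closed-loop vector field has divergence at least $-\omega/\tau$. Liouville's formula shows that the image retains at least the fraction $e^{-2\omega\lambda/\tau_1}$ of the original area. For Lipschitz $U$ this follows by mollifying in $\mathbf R$, which preserves Eq. (7). Taking $\eta=L^2\lambda^2$, dividing by $|\mathcal K_\eta|$, and using Eq. (24) yields

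$$
\frac{e^{-2\omega\lambda/\tau_1}}{(1+\lambda^2)^2}\left(1+\frac cL\right)\le\left(1+\frac C{L^2}\right)^2\tag{25}
$$

Fix $L$ so large that $1+c/L>(1+C/L^2)^2$. Then Eq. (25) fails for $\lambda=\lambda_0/\omega$, where $\lambda_0>0$ is small and independent of $\omega\ge1$. Hence $\rho_1>1+\lambda_0^2/\omega^2$, which proves Eq. (22).

In particular, no feedback law of finite loop gain captures the whole reachable set from every time-to-go.

### B. The Optimal Constant

*For a monotone model, let $U_\omega$ be any family of feedback laws with $|\partial U_\omega/\partial z|\le\omega$ and $\sup|\partial U_\omega/\partial a|=o(\omega^2)$. Then*

$$
\liminf_{\omega\to\infty}\ \omega^2(\rho-1)\ge\kappa\tag{26}
$$

The law (11) belongs to this class. By Eq. (13), it is therefore asymptotically optimal in the class, with $\omega^2(\rho-1)\to\kappa$.

To prove Eq. (26), fix $\tau_1\in(0,T]$ and $k>0$. Suppose that, along a sequence $\omega\to\infty$, every state with $N\le1-k/\omega^2$ is captured from $\tau_1$. It suffices to show that $k\ge A_1\triangleq A(\tau_1)$.

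Introduce $\zeta=\omega\ln(\tau_1/\tau)$, $X=\omega z$, and $Y=\omega^2(1+a)$. Equation (16) becomes

$$
Y_\zeta=-AX,\qquad X_\zeta=-(1+u)+\frac Y{\omega^2}+\frac{DX}\omega\tag{27}
$$

On a fixed $\zeta$-interval, bounded initial data give bounded $X$ and $Y$. There, $A=A_1+o(1)$ and $X_\zeta=-(1+u)+o(1)$.

A captured trajectory has $Y\ge0$ by Eq. (14). It also has $X\ge-o(1)$. Indeed, Eq. (4) provides a vector $\boldsymbol\ell$ with $\boldsymbol\ell^T\mathbf B>0$ on $(0,T]$, and reachability requires

$$
0\le\boldsymbol\ell^T(\mathbf R+\mathbf Q)=(1+a)\,\boldsymbol\ell^T\mathbf Q+\tau z\,\boldsymbol\ell^T\mathbf B
$$

Compare the captured trajectories that start at

$$
\mathbf R^{(0)}=-\left(1-\frac k{\omega^2}\right)\mathbf Q,\qquad \mathbf R^{(1)}=\left(1-\frac k{\omega^2}\right)\left(-\mathbf Q+2\int_{\tau_1-\lambda}^{\tau_1}\mathbf B\,d\xi\right),\qquad\lambda=\frac{\tau_1}\omega
$$

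The first starts with $X^{(0)}=0$ and has $X^{(0)}_\zeta\le o(1)$. With the lower bound above, this gives $X^{(0)}=o(1)$.

For the second, the expansion $2\int\mathbf B\,d\xi=2\lambda\mathbf B-\lambda^2\mathbf B'+O(\lambda^3)$ gives the initial values $X^{(1)}=2+o(1)$ and $Y^{(1)}=k+A_1+o(1)$. The gain bounds imply

$$
|u^{(1)}-u^{(0)}|\le|X^{(1)}-X^{(0)}|+o(1)
$$

Scalar comparison in Eq. (27) then gives $X^{(1)}\ge2e^{-\zeta}-o(1)$. Integrating the equation for $Y$,

$$
0\le Y^{(1)}(\zeta)\le k+A_1-2A_1(1-e^{-\zeta})+o(1)
$$

Letting $\omega\to\infty$ and then $\zeta\to\infty$ yields $k\ge A_1$, as required.

## VI. Zero-Order Missile Dynamics with a Constant Geometry Coefficient

### A. Guidance Gains

Let $G_M=1$, and let $K_M\ne0$ be constant. Then $\mathbf B=(-K_M\tau,\ 1/V_M)^T$, $A=2$, and $D=3$. Define the normalized miss and angle corrections

$$
r_1=\frac{2Z_1}{K_Mu_{\max}\tau^2}=a+2z,\qquad r_2=\frac{V_M(\chi_c-Z_2)}{u_{\max}\tau}=a+z\tag{28}
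$$

With $n=\omega-3>0$, the dimensional command before clipping is

$$
2(n+2)\frac{Z_1}{K_M\tau^2}+(n+1)\frac{V_M(Z_2-\chi_c)}\tau\tag{29}
$$

On an unsaturated arc, $z$ is proportional to $\tau^n$, and $a-\gamma z$ is constant, with $\gamma=2/n$. The command is thus a constant plus a multiple of $\tau^n$, as in polynomial guidance [3]. The choice $n=1$ gives the gains $(6,2)$ of the classical law [1, 2] with exact terminal demands.

The term $a$ in Eq. (11) is needed for the inverse-square rate. The design of [7], a multiple of the feedback that reflects the open-loop poles, is here $u=\operatorname{sat}(\omega z)$. Start that law at $z=0$ with $r_2\le-1/2$, so that $N=|r_2|$. A captured trajectory has $|a|\le1$ and $|z|\le2$, hence $|z_s|\le8$. It follows that $|u|\le1/4$ over an $s$-interval of length $1/(32\omega)$.

Since $(r_2)_s=r_2-u$, the value of $r_2$ falls by at least $1/(128\omega)$ over this interval. Capture requires $r_2\ge-1$, so that design has $\rho\ge1+1/(128\omega)$ for $\omega\ge1$.

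### B. Capture Region and Limiting Commanded Angles

*For every $n>0$, the clipped law (29) captures a state if and only if $|r_1|\le1$ and*

$$
Z_2+\frac{u_{\max}\tau}{V_M}M(r_1)\ \le\ \chi_c\ \le\ Z_2-\frac{u_{\max}\tau}{V_M}M(-r_1)\tag{30}
$$

*where*

$$
M(r)=\begin{cases}\dfrac{(n+2)r-n}{2(n+1)},&r\le\dfrac{2-n}{2+n}\\[2ex] 1-\dfrac{\sqrt{2n(n+2)(1-r)}}{n+1},&r\ge\dfrac{2-n}{2+n}\end{cases}\tag{31}
$$

*Its acceleration factor, and the fraction of the area of $\mathcal R(\tau)$ that it captures, are*

$$
\rho=1+\frac2{n(n+2)},\qquad f=1-\frac2{(n+1)(n+2)}\tag{32}
$$

Reachability requires $|r_1|\le1$. By symmetry it suffices to treat $z\ge0$, that is, $r_2\le r_1$. Put $p=(n+1)(1-r_2)$ and $q=(n+2)(1-r_1)$. Both are nonnegative, and

$$
a+\omega z=1+p-q,\qquad a-\gamma z=-1+\frac{2n+q-2p}n\tag{33}
$$

Suppose first that $p\le q$. If $p\le n+q/2$, the state lies in the triangle (17) and is captured. Otherwise $a-\gamma z<-1$. The command remains unsaturated while $a\ge-1$, and the unsaturated solution drives $a$ toward the constant $a-\gamma z$. Thus $a$ is eventually below $-1$, and capture fails by Eq. (14).

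Suppose next that $p>q$. Then $u=1$, under which $\tau p$ and $\tau^2q$ are constant. If $q=0$, saturation persists and $r_2\to-\infty$, so capture fails. If $q>0$, saturation ends when $p$ and $q$ both equal the conserved value $p^2/q$, and $z>0$ at that instant. By the first case, capture occurs exactly when $p^2/q\le2n$.

Combining the two cases, the capture condition is

$$
p\le\begin{cases}\sqrt{2nq},&q\le2n\\ n+q/2,&q\ge2n\end{cases}\tag{34}
$$

This is the inequality $r_2\ge M(r_1)$. The diagonal $r_2=r_1$ is captured, so reflection through the origin gives Eq. (30).

Equation (21) now has the solution $F=(2+\gamma)e^{-s}-(1+\gamma)e^{-2s}$. By Eq. (20),

$$
\Lambda=1+\frac{\gamma^2}{2(1+\gamma)}=1+\frac2{n(n+2)}
$$

Every captured state satisfies $a-\gamma z\ge-1$. For $z\ge0$ this follows from Eq. (34) and $\sqrt{2nq}\le n+q/2$, and for $z<0$ it follows from $a\ge-1$. The minimum of $a-\gamma z$ over $\mathcal R(\tau)$ is $-\Lambda$, so $\rho\ge\Lambda$. Equation (19) gives equality.

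Finally, the single-switch commands that bound the reachable set [6] give the boundary $r_2=1-\sqrt{2(1-r_1)}$ on the side $z\ge0$. That half of the set has area $2/3$ in the $(r_1,r_2)$ plane. Integrating Eq. (34) over $0\le q\le2n+4$ gives the captured area on the same side,

$$
\frac{8n^2/3+8n+4}{(n+1)(n+2)}-2=\frac23\left[1-\frac2{(n+1)(n+2)}\right]
$$

This completes the proof of Eq. (32).

### C. Control Effort

Let $J=\int_0^\tau u^2\,d\xi$. Let $J^*$ be its minimum over all admissible commands that meet both demands from the same state.

*For $n\ge1$ and every captured state, the clipped law (29) satisfies*

$$
J\le\frac{(n+2)^2}{3(2n+1)}\,J^*\tag{35}
$$

*and the constant is attained.*

Again take $z\ge0$. By Sec. VI.B, the command consists of a possibly empty arc $u=1$ followed by an unsaturated arc. Rescale time so that the latter is $u=u_0+u_1\xi^n$ on $[0,1]$, where $u_1\ge0$.

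Let $\bar u$ be the mean of $u$ on $[0,1]$, and let $l$ be its least-squares affine fit there. The slope of $l$ is $6nu_1/[(n+1)(n+2)]\ge0$. With $\vartheta=(n-1)/(n+2)$, direct integration gives

$$
\int_0^1(u-l)^2d\xi=\vartheta^2\int_0^1(u-\bar u)^2d\xi,\qquad u(1)-l(1)=\vartheta\,[u(1)-\bar u]
$$

The shifted function $\hat l=l-\vartheta\bar u$ therefore satisfies

$$
\int_0^1(u-\hat l)^2d\xi=\vartheta^2\int_0^1u^2d\xi,\qquad \hat l(1)=(1-\vartheta)\,u(1)\tag{36}
$$

If an admissible command $v$ produces the same two corrections, then $u-v$ is orthogonal to all affine functions on $[0,\tau]$. Hence

$$
\int_0^\tau(u^2-v^2)\,d\xi=\int_0^\tau\left[(u-\hat l)^2-(v-\hat l)^2\right]d\xi
$$

On the saturated arc, $\hat l\ge1-\vartheta$. The integrand on the right is then at most $\vartheta^2$ where $\hat l\le1$, and it is nonpositive where $\hat l>1$. Together with Eq. (36), this gives $J-J^*\le\vartheta^2J$, which is Eq. (35). Equality holds for small unsaturated commands with $\bar u=0$, because $v=l$ is then admissible.

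For $n=1$ the constant equals one. In this model, the clipped classical law therefore has minimum effort whenever it succeeds, and it fails on exactly one third of the reachable area.

## VII. Numerical Example

The head-on engagement of [6] has $V_M=500$ m/s, a target speed of 300 m/s, an initial range of 2000 m, a target maneuver of $5g$, and $u_{\max}=40g$. With both projection coefficients set to one, $\tau=2.5$ s, $r_1=1/8$, $Z_2=23.42^\circ$, and $u_{\max}\tau/V_M=112.41^\circ$. Table 1 evaluates Eqs. (30), (32), and (35). Only its last column depends on this engagement.

**Table 1. Performance of the clipped law (29) in the linear model**

| $\omega$ | Gains | Acceleration factor | Captured fraction | Largest $J/J^*$ | Achieved angles (deg) |
|---|---|---|---|---|---|
| 4 (classical) | (6, 2) | 5/3 | 2/3 | 1 | 5.9 to 62.1 |
| 5 | (8, 3) | 5/4 | 5/6 | 16/15 | −4.4 to 70.3 |
| 6 | (10, 4) | 17/15 | 9/10 | 25/21 | −8.2 to 74.3 |
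| 7 | (12, 5) | 13/12 | 14/15 | 4/3 | −9.9 to 76.2 |
| 10 | (18, 8) | 65/63 | 35/36 | 9/5 | −11.7 to 78.3 |
| Bounded optimum | – | 1 | 1 | 1 | −12.9 to 79.6 |

The nonlinear simulations in [6] used tolerances of 0.5 m and $0.5^\circ$. They gave about $5^\circ$ to $70^\circ$ for the clipped classical law and $-11.5^\circ$ to $85^\circ$ for the bounded law. The corresponding lower edges in Table 1 agree within $1.5^\circ$, while the upper edges are smaller by $5^\circ$ to $8^\circ$.

The representative demand of [6], $\chi_c=-6^\circ$, lies outside the classical interval, in agreement with the failure reported there. In the linear model it is met exactly with the gains $(10,4)$. The proposed law has not been tested here in a nonlinear simulation.

## VIII. Conclusions

In the linearized intercept-angle problem with a known target maneuver and nondegenerate influence functions, an explicit clipped linear law recovers the reachable set up to an acceleration excess of order $\omega^{-2}$. No memoryless Lipschitz law of the same loop gain achieves a better order. For monotone models, the leading constant is also optimal under the stated gain bounds. With a constant projection coefficient, it equals 2 for an ideal missile and 6 for a first-order lag.

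For the ideal missile with a constant projection coefficient, the clipped classical law needs up to two thirds more acceleration than the bounded optimum. Moderately larger gains remove most of this excess without computing switching times. The bounded optimal law retains the advantage of combining the full reachable set with minimum effort. The effects of noise, model error, and nonlinear kinematics on the usable gain remain to be studied.

## Appendix: Acceleration Factor for Nonmonotone Models

This appendix proves Eq. (12). Choose $\tau_0\in(0,T)$ so that the model is monotone on $(0,\tau_0]$. Section IV.C applies on that interval, so it remains to bound the growth of $N$ on $[\tau_0,T]$. There, $N(\tau,\cdot)$ is uniformly equivalent to the Euclidean norm, and $|[\mathbf P,\mathbf B]|$ is bounded below. Write $x=\tau z$.

### A. Motion of the Tangency Point

Exclude the finitely many $\tau$ for which $\theta(\tau)$ is congruent modulo $\pi$ to $\theta(0)$ or to a critical value of $\theta$. Near any other $\tau$, the zeros $\xi_i\in(0,\tau)$ of $g(\xi,\tau)=[\mathbf B(\xi),\mathbf B(\tau)]$ are simple and vary smoothly.

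At each zero, $\mathbf B(\xi_i)=c_i\mathbf B(\tau)$ for some scalar $c_i$, and hence $g_\tau=c_iW(\tau)$. Differentiating Eq. (8) gives

$$
\mathbf P'=\mu\mathbf B,\qquad \mu=1+\sum_i\frac{2c_i^2|W(\tau)|}{|g_\xi(\xi_i,\tau)|}\ge1\tag{A1}
$$

Equations (1) and (9) then yield

$$
\dot a=-\alpha x,\qquad \dot x=\mu a-u+\beta x,\qquad \alpha=\frac W{[\mathbf P,\mathbf B]},\qquad \beta=\frac{[\mathbf P,\mathbf B']}{[\mathbf P,\mathbf B]}\tag{A2}
$$

The coefficients $\alpha$ and $\beta$ are bounded. No upper bound on $\mu$ is needed.

### B. One-Sided Curvature Bound

There is a constant $y_0>0$ such that, uniformly on $[\tau_0,T]$,

$$
N(\tau,-e\mathbf P+y\mathbf B)\le1+Cy^2,\qquad0\le y\le y_0\tag{A3}
$$

The point $e\mathbf P$ is produced by the command $v(\xi)=eS\operatorname{sgn}g(\xi,\tau)$. If $e=1$, set $\xi_0=\tau$, and note that $[\tau-\delta,\tau)$ contains no turning point. If $e=-1$, Eq. (10) provides $\xi_0\in[\tau_j-d,\tau_j)$ with $\theta(\xi_0)=\theta(\tau)$.

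In both cases, consider the interval of length $\min(\delta,\tau_0)$ that ends at $\xi_0$. On it, $\theta$ is strictly monotone in the direction $eS$ and varies by less than $\pi$. Thus $v=1$ in its interior. Reversing the command $-v$ on $(\xi_0-\lambda,\xi_0)$ shows that, for small $\lambda$,

$$
-e\mathbf P+2\int_{\xi_0-\lambda}^{\xi_0}\mathbf B\,d\xi=-e\mathbf P+2\lambda\frac{|\mathbf B(\xi_0)|}{|\mathbf B(\tau)|}\mathbf B(\tau)+O(\lambda^2)
$$

belongs to $\mathcal R(\tau)$. The ratio of magnitudes is bounded above and below, which proves Eq. (A3).

### C. Growth of the Required Acceleration

Consider a time interval $I\subset[\tau_0,T]$ on which a trajectory of the law (11) has $1-1/\omega\le N\le1$. Let $\eta=2T/\omega$, and let $\Sigma\subset I$ be the set of times at which $|x|<\eta$. By Eq. (14), $|a|=1+O(1/\omega)$ on $\Sigma$.

Suppose that $\dot N>0$ at an instant where Eq. (15) holds. Then $z\ne0$, and by symmetry $z>0$ may be assumed. Equation (15) gives $u<N\le1$. The command is therefore unsaturated, and

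$$
ea+\omega z<N\le\min(1,\ |a|+Cz)
$$

For large $\omega$, this forces $ea<0$ and $z<2/\omega$. The instant belongs to $\Sigma$, and $\mathbf R=-|a|\,e\mathbf P+x\mathbf B$. By Eq. (A3),

$$
N+x\,\boldsymbol\nu^T\mathbf B=\boldsymbol\nu^T\bigl(-|a|\,e\mathbf P+2x\mathbf B\bigr)\le|a|+Cx^2
$$

Since $N\ge|a|$, it follows that $0\le\boldsymbol\nu^T\mathbf B\le Cx$. There are now two cases.

- If $e=-1$, then $a>0$, and Eq. (15) gives $\dot N\le Cx(1-u)$.
- If $e=1$, then $a<0$ and $1+u=1+a+\omega z\ge\omega z$, while Eq. (15) gives $\dot N\le2Cx$.

Both cases imply that, almost everywhere on $I$,

$$
\dot N\le\frac C\omega\,(1-u\operatorname{sgn}a)\,\mathbf 1_\Sigma\tag{A4}
$$

To integrate this bound, define $\Psi=a\eta\operatorname{sat}(x/\eta)$, so that $|\Psi|\le\eta$. The variable $x$ is bounded because $N\le1$. Equation (A2) and $\mu\ge1$ give, almost everywhere,

$$
\dot\Psi\ge(a^2-au)\,\mathbf 1_\Sigma-\frac C\omega\ge(1-u\operatorname{sgn}a)\,\mathbf 1_\Sigma-\frac{C'}\omega\tag{A5}
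$$

The excluded values of $\tau$ divide $I$ into a bounded number of subintervals, and $\Psi$ is locally absolutely continuous on each. Integrating Eq. (A5) on each subinterval and using $|\Psi|\le\eta$ gives

$$
\int_\Sigma(1-u\operatorname{sgn}a)\,dt\le\frac C\omega
$$

By Eq. (A4), $N$ increases over $I$ by at most $C_1/\omega^2$, where $C_1>0$ is independent of $I$ and of the trajectory.

Finally, let $\Lambda=1+O(\omega^{-2})$ be the bound of Sec. IV.C for the horizon $\tau_0$, and set

$$
N_0=\frac1\Lambda-\frac{2C_1}{\omega^2}
$$

For large $\omega$, $N_0\ge1-1/\omega$. A trajectory that starts with $N\le N_0$ cannot reach $N=1/\Lambda$ while $\tau\ge\tau_0$. Otherwise it would cross the range $[N_0,1/\Lambda]$ during an interval of the type just considered, gaining $2C_1/\omega^2$. The trajectory therefore has $N\le1/\Lambda$ when it first lies in $(0,\tau_0]$, and it is captured by Sec. IV.C. Hence $\rho\le1/N_0$, which proves Eq. (12).
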